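# Transporting approximate zeros of m-accretive operators in $L_p$: a power-type estimate and applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be an m-accretive operator in a real space $L_p$, $1<p<\infty$. Take finitely many points of its graph, with first components of diameter at most $D$ and second components of diameter at most $\varepsilon$. We prove that, for $0<\eta\le D$, every convex combination of these points can be moved into the graph by changing its first component by at most $\eta$ and its second by at most $C\varepsilon(D/\eta)^\beta$. The constants $C$ and $\beta$ depend only on $p$, and not on the number of points. For nonexpansive maps defined on all of $L_p$, or on a nonexpansive retract of it, this gives a Hölder modulus in Bruck's theorem on convex combinations of approximate fixed points. It also gives a polynomial rate of asymptotic regularity for the Cesàro means of their bounded orbits. We do not determine the best exponent.

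**Keywords:** accretive operators, enlargement of an operator, transportation formula, approximate fixed points, nonlinear ergodic theorem.

**AMS Subject Classification:** Primary: 47H06; Secondary: 47H09, 47H25, 46B20.

## 1 Introduction and motivation

Given $1<p<\infty$ and a $\sigma$-finite measure $\mu$, let $X$ be the real space $L_p(\mu)$. Write $\langle f,g\rangle=\int fg\,d\mu$ and $j(t)=|t|^{p-2}t$. A multifunction $T\colon X\to\mathcal P(X)$, with graph $G(T)$, is *accretive* if

$$\langle v-v',j(x-x')\rangle\ge0\quad\text{for all }(x,v),(x',v')\in G(T).$$

It is *m-accretive* if, in addition, $I+\lambda T$ is onto for every $\lambda>0$. For $p=2$ the m-accretive operators are the maximal monotone ones [Min62]. Relaxing the inequality gives the counterpart of the enlargement introduced in [BIS97].

**Definition 1.1** *For $\varepsilon\ge0$, the $\varepsilon$-enlargement of $T$ is*

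$$T^\varepsilon(x):=\{v\in X:\langle v-v',j(x-x')\rangle\ge-\varepsilon\ \text{ for all }(x',v')\in G(T)\}.\qquad\square$$

In Hilbert spaces, Burachik, Sagastizábal and Svaiter [BSS98] proved two facts about this enlargement. Their transportation formula places convex combinations of points of $G(T)$ in the graph of an enlargement. Their Brøndsted–Rockafellar theorem then leads back to $G(T)$. More precisely, suppose that

$$(x^i,v^i)\in G(T),\qquad\|x^i-x^k\|\le D,\qquad\|v^i-v^k\|\le\varepsilon\quad\text{for all }i,k,\tag{1}$$

and let $(\hat x,\hat v)$ be a convex combination of these pairs. For $0<\eta\le D$, the two results give $(u,v)\in G(T)$ such that

$$\|u-\hat x\|\le\eta,\qquad\|v-\hat v\|\le C\varepsilon\,(D/\eta)^\beta,\tag{2}$$

with $C=\beta=1$. The number of points does not appear in (2). This is what allows arbitrarily many approximate zeros to be averaged.

The transportation formula rests on bilinearity. It remains true for monotone operators from a Banach space into its dual [BS99], but its proof fails for accretive operators when $p\ne2$, since $j$ is then nonlinear.

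The classical substitute is a theorem of Bruck [Bru81]. For a nonexpansive map on a bounded closed convex subset of a uniformly convex space, convex combinations of $\varepsilon$-fixed points are $\omega(\varepsilon)$-fixed, where $\omega(\varepsilon)\to0$ independently of the number of points. Estimates of this kind underlie the nonlinear ergodic theorem, proved in $L_p$ by Baillon [Bai78] and extended in [Bru79], [Rei79].

For two points Bruck's modulus is a power of $\varepsilon$. However, every further round of convex combinations takes another root, and the number of rounds grows with the required accuracy. The resulting modulus is not of power type, and neither are the explicit bounds extracted by Freund and Kohlenbach [FK22], [FK23]. To our knowledge, no power-type estimate independent of the number of points has been published for any $p\ne2$.

First, we prove that (1) implies (2) for every m-accretive operator in $L_p$, with $C$ and $\beta$ depending only on $p$ (Theorem 3.6).

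Second, we apply this to a nonexpansive map $U\colon X\to X$. Bruck's modulus can then be taken to be a power of $\varepsilon$ (Corollary 3.8). Moreover, the means $\bar x_n=\frac1n\sum_{k<n}U^kx$ of an orbit of diameter $D$ satisfy

$$\|\bar x_n-U\bar x_n\|\le C\,D\,n^{-1/(p(1+\beta))}$$

(Corollary 3.9). Both statements extend to maps on nonexpansive retracts. Unlike Bruck's theorem, they do not cover arbitrary convex domains.

The proof can be outlined as follows. Passing from two points of the graph to a point near their midpoint multiplies the size of $v$ by a negative power of $\eta$. Repeating this produces an exponent that grows with the number of points. We show that the loss is only a *constant* if the segment can be prolonged at both ends, and if points of the graph are available along the prolongations at all scales. To leave room for such prolongations, we never split a convex combination into combinations with smaller supports. Instead, we multiply its weights by factors bounded away from zero. A potential function shows that logarithmically many such splittings suffice, so the total loss is polynomial. These splittings resemble a discrete form of stochastic localization [Eld13], although we use no result from that theory.

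Section 2 contains the estimate along segments. In § 3 we construct the splittings, separately for $p\ge2$ and $p<2$, and deduce the main theorem and its applications. Some remaining questions are discussed in § 4.

## 2 Properties of m-accretive operators in $L_p$

From now on $T$ is m-accretive. We use the following conventions.

– We set $q:=\max\{2,p\}$.

– $A\lesssim B$ means $A\le CB$ with $C$ depending only on $p$. Subscripts indicate further dependence. $A\asymp B$ means that $A\lesssim B$ and $B\lesssim A$.

– Products, absolute values and inequalities are understood coordinatewise in $\mathbb R^m$, and almost everywhere for functions.

– We set $\mathcal C:=(0,\infty)^m$, and $M(h):=\sum_ih_i$ for $h\in\mathbb R^m$.

### 2.1 Returning from the enlargement to the graph

The argument of [BSS98, Theorem 2.1] does not need bilinearity.

**Proposition 2.1** *Let $\varepsilon,\eta>0$ and $v\in T^\varepsilon(x)$. There exists $(x',v')\in G(T)$ with $\|x-x'\|\le\eta$ and $\|v-v'\|\le\varepsilon\eta^{1-p}$.*

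*Proof.* Put $\lambda:=\eta^p/\varepsilon$ and take $(x',v')\in G(T)$ with $x'+\lambda v'=x+\lambda v$. Definition 1.1 gives $\|x-x'\|^p\le\lambda\varepsilon=\eta^p$. Finally, $\|v-v'\|=\|x-x'\|/\lambda$. □

### 2.2 A weighted modular

Displacements from a segment with direction $\theta$ will be measured by

$$\varphi(\theta,w):=(|\theta|+|w|)^{p-2}w^2,\qquad\rho_\theta(w):=\int\varphi(\theta,w)\,d\mu,$$

with $\varphi(\theta,0):=0$. This quantity comes from the study of the $p$-Laplacian [BL93], [DE08]. The function $\varphi$ is continuous and homogeneous of degree $p$. It is nondecreasing in $|\theta|$ if $p\ge2$, and nonincreasing in $|\theta|$ if $p\le2$.

**Lemma 2.2** *For real $\theta,w,w',e$ the following hold.*

*(i) If $t\ge1$, then $t\varphi(\theta,w)\le\varphi(\theta,tw)\le t^q\varphi(\theta,w)$. In particular, $\varphi(\theta,w+w')\lesssim\varphi(\theta,w)+\varphi(\theta,w')$.*

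*(ii) $w\,(j(\theta+w)-j(\theta))\asymp\varphi(\theta,w)$, and $|w'|\,|j(\theta+w)-j(\theta)|\lesssim\varphi(\theta,w)+\varphi(\theta,w')$.*

*(iii) If $0<\zeta\le1$, then $\varphi(\theta,w)\le C_{p,\zeta}\,\varphi(\theta+e,w)+\zeta\varphi(\theta,e)$.*

*(iv) $|w|^p\lesssim\varphi(\theta,w)+|\theta|^p$, and $\varphi(\theta,w)\le(|\theta|+|w|)^p$.*

*Proof.* Since $p>1$, the ratio $\varphi(\theta,w)/|w|$ increases with $|w|$. This gives the lower bound in (i), and the upper bound is immediate.

The mean of $|s|^{p-2}$ between $\theta$ and $\theta+w$ is comparable to $(|\theta|+|w|)^{p-2}$. This is the first part of (ii). The second part follows by replacing $|w|$ and $|w'|$ with their maximum.

For (iii), if $|w|\le\zeta|e|$ use (i). Otherwise $|\theta|+|w|\asymp_\zeta|\theta+e|+|w|$. For (iv), distinguish $|w|\le|\theta|$ from $|w|>|\theta|$. □

### 2.3 Transportation along chords

Until the end of § 3.2 we fix $(x^i,v^i)\in G(T)$, $i=0,\dots,m$, such that

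$$v^0=0,\qquad\|v^i\|\le\varepsilon\le1,\qquad\|x^i-x^k\|\le1.\tag{3}$$

No constant will depend on these data or on $m$. For $y\in\mathcal C$ and $h\in\mathbb R^m$, set

$$x(h):=\sum_{i=1}^mh_ix^i,\qquad\pi(y):=\frac{x(y)}{M(y)},\qquad\theta(y,h):=\sum_{i=1}^mh_i\,(x^i-\pi(y)).$$

Direct computation gives

$$\pi(y+th)=\pi(y)+\frac{t\,\theta(y,h)}{M(y+th)},\qquad\theta(y+th,h)=\frac{M(y)}{M(y+th)}\,\theta(y,h).\tag{4}$$

The *discrepancy* at scale $\lambda>0$ between $y$ and $g=(u,v)\in G(T)$ is the function

$$E_\lambda(y,g):=M(y)\big(|\pi(y)-u|+\lambda|v|\big)\in X.$$

Let $0<\kappa\le1$. We call $h$ a *$\kappa$-chord at $y$* if $(1+\kappa)|h|\le y$. Its *nodes* are the points $y+t_nh$, $n\ne0$, where

$$t_{\pm n}:=\pm\big(1+\kappa/2-\kappa2^{-n}\big),\qquad n\ge1.$$

Thus $t_{\pm1}=\pm1$, and all nodes lie between $\kappa y/4$ and $2y$.

The next lemma constructs a point of the graph near $\pi(y)$ from points attached to the nodes. The error has two parts. The part $o$ is inherited from the nodes, with a constant independent of $\kappa$. The part $d$ can be made as small as we wish by a constant change of scale.

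**Lemma 2.3** *Given $\kappa,\zeta\in(0,1]$, there exists $\Lambda=\Lambda(p,\kappa,\zeta)\ge4^{q+1}$ with the following property. Let $y\in\mathcal C$ and $\lambda>0$. Let $P$ be a finite nonzero Borel measure on the $\kappa$-chords at $y$. For each $n\ne0$, let $h\mapsto g_{h,n}\in G(T)$ be a countably valued Borel map. Put*

$$\theta_h:=\theta(y,h),\qquad E_{h,n}:=E_{\Lambda^{|n|}\lambda}(y+t_nh,g_{h,n}),\qquad e_h:=E_{h,1}+E_{h,-1},$$

$$S_h:=\sum_{n\ne0}\Lambda^{(1-|n|)/2}\rho_{\theta_h}(E_{h,n}),\qquad S:=\int S_h\,dP,$$

*and assume $S<\infty$. Then there exist $g\in G(T)$ and $o,d\in X$ such that $E_\lambda(y,g)\le|o|+2|d|$ and*

$$\int\varphi(\theta_h,o)\,dP\lesssim\int\varphi(\theta_h,e_h)\,dP\quad\mu\text{-almost everywhere},\tag{5}$$

$$\int\rho_{\theta_h}(d)\,dP\le\zeta S.\tag{6}$$

*Proof.* By homogeneity assume $M(y)=1$, so that $\|\theta_h\|\le1$. For a chord with $S_h<\infty$, we omit the index $h$ where convenient and write

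$$g_n=(u_n,v_n),\quad M_n:=M(y+t_nh),\quad\lambda_n:=\Lambda^{|n|}\lambda,\quad w_n:=\pi(y+t_nh)-u_n.$$

Then $\kappa/4\le M_n\le2$ and $M_1+M_{-1}=2$. Also $|w_n|+\lambda_n|v_n|=E_n/M_n$.

*Step 1: the outer nodes.* For $n\ge1$, (4) gives

$$u_{n+1}-u_n=\ell_n\theta-(w_{n+1}-w_n),\qquad\ell_n:=\frac{t_{n+1}-t_n}{M_nM_{n+1}}\ge\kappa2^{-n-3}.$$

Accretivity, the homogeneity of $j$, and Lemma 2.2(i),(ii) yield

$$\begin{aligned}
\langle v_n-v_{n+1},j(\theta)\rangle
&\le\Big\langle v_{n+1}-v_n,\ j\Big(\theta-\frac{w_{n+1}-w_n}{\ell_n}\Big)-j(\theta)\Big\rangle\\
&\lesssim_\kappa\lambda_n^{-1}2^{qn}\big(\rho_\theta(E_n)+\rho_\theta(E_{n+1})\big)\\
&\lesssim\lambda^{-1}(2^q\Lambda^{-1/2})^nS_h.
\end{aligned}$$

By Lemma 2.2(iv), $\|E_n\|^p=O(\Lambda^{n/2})$, so $v_n\to0$. Sum over $n\ge1$, and argue in the same way for negative $n$. Since $\Lambda\ge4^{q+1}$, we obtain

$$\lambda\langle v_1-v_{-1},j(\theta)\rangle\lesssim_\kappa\Lambda^{-1/2}S_h.\tag{7}$$

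*Step 2: the function $o$.* At each point of the measure space, define for $w\in\mathbb R$

$$\theta^+(w):=\theta+M_1(w-w_1),\qquad\theta^-(w):=\theta-M_{-1}(w-w_{-1}),$$

$$F_h(w):=j(\theta^+(w))-j(\theta^-(w)),\qquad F(w):=\int F_h(w)\,dP.$$

Lemma 2.2(iv) gives $\int\|e_h\|^p\,dP<\infty$. Hence, almost everywhere, $F$ is a continuous increasing bijection of $\mathbb R$. Let $o$ be its zero, which is a measurable function. Observe that

$$|\theta^\pm(w)-\theta|\le2|w|+e,\qquad|\theta^+(w)-\theta^-(w)-2w|\le e.\tag{8}$$

If $|w|\ge e$, then $\theta^+(w)-\theta^-(w)$ has the sign of $w$, and its modulus lies between $|w|$ and $3|w|$. In this case (8) and Lemma 2.2(ii) give $wF_h(w)\asymp\varphi(\theta,w)$. If $|w|<e$, they give $|wF_h(w)|\lesssim\varphi(\theta,e)$. In both cases

$$\varphi(\theta,w)\le C\,wF_h(w)+C'\varphi(\theta,e),$$

with $C,C'$ depending only on $p$. Take $w=o$ and integrate with respect to $P$. This proves (5). Together with Lemma 2.2(iv), it also shows that

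$$o\in X,\qquad\int\big(\rho_{\theta_h}(o)+\rho_{\theta_h}(e_h)\big)\,dP\lesssim S.\tag{9}$$

*Step 3: the function $d$.* Since $T$ is m-accretive, there is $g=(u,v)\in G(T)$ with $u+\lambda v=\pi(y)-o$. Put $d:=\lambda v$ and $w:=\pi(y)-u=o+d$. Then $E_\lambda(y,g)\le|o|+2|d|$. Moreover,

$$u_1-u=\theta^+(w)/M_1,\qquad u-u_{-1}=\theta^-(w)/M_{-1}.$$

Apply accretivity to these two pairs, and then use (7), (8) and Lemma 2.2(ii):

$$\begin{aligned}
\langle d,F_h(w)\rangle&\le\lambda\langle v_1,j(\theta^+(w))\rangle-\lambda\langle v_{-1},j(\theta^-(w))\rangle\\
&\lesssim_\kappa\Lambda^{-1/2}S_h+\Lambda^{-1}\big(\rho_\theta(w)+\rho_\theta(e)\big).
\end{aligned}$$

The integral $I:=\int\rho_{\theta_h}(d)\,dP$ is finite by Lemma 2.2(iv). Using $F(o)=0$ and (9), we get

$$\int\langle d,F_h(o+d)-F_h(o)\rangle\,dP\lesssim_\kappa\Lambda^{-1/2}(S+I).$$

The function $d\,(F_h(o+d)-F_h(o))$ is a sum of two nonnegative terms, one for each sign. Choose a sign for which $M_{\pm1}\ge1$. By Lemma 2.2(ii), the corresponding term is comparable to $\varphi(\theta^\pm(o),d)$. Lemma 2.2(iii), with (8) and (9), now gives for every $\zeta'\in(0,1]$

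$$I\le C_{p,\kappa,\zeta'}\,\Lambda^{-1/2}(S+I)+C_p\,\zeta'S.$$

Choose $\zeta'$ small and then $\Lambda$ large to obtain (6). □

Whenever we apply this lemma, we take $\gamma>0$ so small that $\Lambda^\gamma\le2$. Then

$$\sum_{n\ne0}\Lambda^{(1-|n|)/2}\Lambda^{\gamma|n|}\le6.\tag{10}$$

## 3 Splitting patterns

We measure how far $y\in\mathcal C$ is from having a single nonzero coordinate. For $r\in(0,1)$, to be chosen depending only on $p$, let

$$N(y):=\min_k\Big(\sum_{i\ne k}y_i^r\Big)^{1/r},\qquad\Psi(y):=M(y)\,N(y)^{p-1}.$$

The potential $\Psi$ is nondecreasing and homogeneous of degree $p$. We call $y$ *normalized* if $M(y)=1$ and $y_1\ge y_2\ge\dots\ge y_m$. Scaling and relabelling reduce all our statements to this case. For normalized $y$,

$$1-y_1\le N(y),\qquad(1-y_1)^p\le\Psi(y)\le m^{(p-1)/r}.\tag{11}$$

In each of the two ranges of $p$, we shall define a function $K$ on $\mathcal C$, homogeneous of degree $p$, which measures the discrepancy at all scales. We shall prove that

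$$K\lesssim\Psi+\varepsilon^\gamma M^p,\tag{12}$$

and that for all $a,b\ge0$,

$$K\le a\Psi+bM^p\ \text{ on }\mathcal C\quad\Longrightarrow\quad K\le\tfrac a2\Psi+C_1bM^p\ \text{ on }\mathcal C.\tag{13}$$

Here $\gamma>0$ and $C_1\ge2$ depend only on $p$. The theorem will follow by iterating (13). We start with the effect of a splitting on the potential.

**Lemma 3.1** *Let $y$ be normalized, $y'\in\mathcal C$ and $0<\tau\le1/4$.*

*(i) Suppose $y_1\ge1-\tau$. If $y'\le2(y_1,\tau y_2,\dots,\tau y_m)$, then $\Psi(y')\le2^p\tau^{p-1}\Psi(y)$. If $y'\le2(\tau y_1,y_2,\dots,y_m)$, then $\Psi(y')\le2^{p+1}\tau\Psi(y)$.*

*(ii) Suppose $y_1<1-\tau$. Let $R\ge2$ be an integer and put*

$$\nu:=\tfrac12\tau R\,(4R)^{-1/r}\le\tau/8.\tag{14}$$

*Let the index set $J$ contain at most one element of each block $\{lR+1,\dots,(l+1)R\}$, $l\ge0$. If $y'\le Ry\mathbf 1_J+2\nu y$, then*

$$\Psi(y')\le2R^p\Big(\frac3{2R}\Big)^{(p-1)/r}\Psi(y).$$

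*Proof.* In the first case of (i), $M(y')\le2$ and $N(y')\le2\tau N(y)$. In the second, $M(y')\le4\tau$ and $N(y')\le2N(y)$.

For (ii), we have $M(y')\le2R$. To bound $N(y')$, omit the element of $J$ in the first block, if there is one. For an index $i$ in block $l\ge1$, the number $y_i^r$ is at most the mean of $y_k^r$ over $(l-1)R+2\le k\le lR+1$. These ranges are disjoint and do not contain $1$. Since $N(y)>\tau$,

$$N(y')^r\le R^{r-1}N(y)^r+(2\nu)^r\big(1+N(y)^r\big)\le\tfrac32R^{r-1}N(y)^r.\qquad\square$$

### 3.1 The case $p\ge2$

In this range,

$$\varphi(\theta,w)\asymp|\theta|^{p-2}w^2+|w|^p.\tag{15}$$

Let $B\subset\{h:M(h)=0\}$ be nonempty, bounded, convex and symmetric. For a finitely supported probability $Q$ on $B$, write

$$\varphi_Q(w):=\int\varphi(x(h),w)\,dQ(h),\qquad\rho_Q(w):=\int\varphi_Q(w)\,d\mu.$$

Define

$$K(y;B):=\sup_{\lambda\ge1}\ \lambda^{-\gamma}\sup_Q\ \inf_{g\in G(T)}\rho_Q(E_\lambda(y,g)).$$

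The choice $g=(x^0,0)$ shows that this number is finite. Also,

$$B\subset LB',\ L\ge1\quad\Longrightarrow\quad K(y;B)\le L^{p-2}K(y;B').\tag{16}$$

**Lemma 3.2** *There exists $C_0=C_0(p)\ge2$ with the following property. Suppose that $h^0+h$ is a $\kappa$-chord at $y$ for every $h\in B$, and that $\theta(y,h^0)=L\,x(h')$ for some $h'\in B$ and $L\ge1$. If $\gamma$ is small enough in terms of $p,\kappa,L$, then*

$$K(y;B)\le C_0\sup_{h\in B,\ n\ne0}K\big(y+t_n(h^0+h);B\big).$$

*Proof.* Let $K^*$ be any number larger than the supremum. Take $\Lambda$ from Lemma 2.3 with $\zeta=L^{2-p}$. Fix $\lambda\ge1$ and $Q$. We may assume that $Q$ is symmetric, since symmetrizing does not change $\varphi_Q$.

Let $P$ be the law of $h^0+h$ when $h$ has law $Q$. We index the chords by $h$. Thus $\theta_h=\bar\theta+x(h)$, where $\bar\theta:=\theta(y,h^0)$. At each node, apply the definition of $K$ to the probability $(Q+\delta_h+\delta_{h'})/3$. This gives $g_{h,n}$ such that

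$$\rho_Q(E_{h,n})+\rho_{x(h)}(E_{h,n})+L^{2-p}\rho_{\bar\theta}(E_{h,n})\le3(\Lambda^{|n|}\lambda)^\gamma K^*.\tag{17}$$

By (10) and (15), $S\lesssim L^{p-2}\lambda^\gamma K^*$. Let $g,o,d$ be given by Lemma 2.3.

The symmetry of $Q$ implies

$$\int\varphi(\theta_h,w)\,dQ\gtrsim\varphi(\bar\theta,w)+\varphi_Q(w).$$

Therefore (6) gives $\rho_Q(d)\lesssim\lambda^\gamma K^*$, and (5) gives

$$|\bar\theta|^{p-2}o^2+\varphi_Q(o)\lesssim|\bar\theta|^{p-2}\int e_h^2\,dQ+\int\varphi(x(h),e_h)\,dQ.$$

Where the first term on the right is strictly larger than the second, we have $o^2\lesssim\int e_h^2\,dQ$. There, (15) and Jensen's inequality yield $\varphi_Q(o)\lesssim\int\varphi_Q(e_h)\,dQ(h)$. Elsewhere $\varphi_Q(o)$ is bounded by a constant times the second term. Hence, by (17),

$$\rho_Q(o)\lesssim\int\big(\rho_Q(e_h)+\rho_{x(h)}(e_h)\big)\,dQ(h)\lesssim\lambda^\gamma K^*.$$

Altogether, $\rho_Q(E_\lambda(y,g))\lesssim\lambda^\gamma K^*$. □

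Now put

$$H(y):=\{h:M(h)=0,\ |h|\le y\},\qquad K(y):=K(y;\delta H(y)),$$

where $\delta\in(0,1)$ is a constant.

**Proposition 3.3** *For $p\ge2$, the constants $r,\delta,\gamma,C_1$ can be chosen, depending only on $p$, so that (12) and (13) hold.*

*Proof.* Choose $\tau\le1/4$ such that $C_0\,8^p\tau\le1/2$, and put $1/r:=3+\log_2C_0$. For $R=2^k$ and $\nu$ as in (14),

$$C_0^k\Big(\frac2\nu\Big)^{p-2}\cdot2R^p\Big(\frac3{2R}\Big)^{(p-1)/r}=C_{p,r,\tau}\,R^{\log_2C_0+2-1/r}=\frac{C_{p,r,\tau}}R.\tag{18}$$

Fix $k\ge1$ so that (18) is at most $1/2$, and let $\delta:=\nu/(8k)$. Finally, take $\gamma\le1$ small enough for the two applications of Lemma 3.2 below.

Let $y$ be normalized and put $B:=\delta H(y)$. For $h\in B$ we have $\|x(h)\|\le1-y_1$. The choices $g=(x^1,v^1)$ and $g=(x^0,0)$ give

$$\inf_g\rho_Q(E_\lambda(y,g))\lesssim(1-y_1)^p+\min\{1,\lambda\varepsilon\}^p.$$

With (11), this proves (12). To prove (13) we consider two cases.

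*Case 1: $y_1\ge1-\tau$.* Take $h^0:=(1-\tau)(y_1,-y_2,\dots,-y_m)$ and $\kappa:=\tau/4$. We have $\theta(y,h^0)=x(h^0-M(h^0)y)$, and $h^0-M(h^0)y\in2H(y)$. Since $\delta\le\tau/64$, Lemma 3.2 applies with $L=2/\delta$. The nodes $y'$ satisfy

$$\begin{array}{lll}
y_1\le y_1'\le2y_1,&\quad\tau y_i/2\le y_i'\le2\tau y_i\ \ (i\ge2),&\quad\text{if }n>0,\\[2pt]
\tau y_1/2\le y_1'\le2\tau y_1,&\quad y_i\le y_i'\le2y_i\ \ (i\ge2),&\quad\text{if }n<0.
\end{array}$$

If $n>0$, then $H(y)\subset(2/\tau)H(y')$. If $n<0$, then $H(y)\subset4H(y')$, because every $h\in H(y)$ satisfies $|h_1|\le1-y_1\le\tau$.

Thus (16) bounds $K(y';B)$ by $(2/\tau)^{p-2}K(y')$ and by $4^{p-2}K(y')$, respectively. By Lemma 3.1(i), in both cases this factor times $\Psi(y')$ is at most $8^p\tau\Psi(y)$. Since $M(y')\le2$, the choice of $\tau$ gives (13) at $y$.

*Case 2: $y_1<1-\tau$.* We split $k$ times, keeping $B$ fixed. For $0\le l\le k$, let $\mathcal Z_l$ consist of the vectors $Z=2^ly\mathbf 1_J$, where $J$ is a residue class modulo $2^l$. Let $\mathcal Y_l$ be the set of vectors $Y$ such that

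$$|Y-(1-\nu)Z-\nu y|\le\frac{l\nu}{2k}\,y\quad\text{for some }Z\in\mathcal Z_l.$$

Then $\mathcal Y_0=\{y\}$, and every such $Y$ satisfies

$$(1-\nu)Z+\nu y/2\le Y\le Z+2\nu y\le2Ry.\tag{19}$$

For $l<k$, the vector $Z$ is the midpoint of two elements $Z^\pm$ of $\mathcal Z_{l+1}$. Put

$$h^0:=\tfrac12(1-\nu)(Z^+-Z^-),\qquad\kappa:=\frac\nu{4kR}.$$

Then $|h^0|=(1-\nu)Z\le Ry$ and $\kappa R+2\delta=\nu/(2k)$. Hence, for every $h\in B$, the vector $h^0+h$ is a $\kappa$-chord at $Y$. Its nodes differ from $Y\pm h^0$ by at most $\nu y/(2k)$, so they belong to $\mathcal Y_{l+1}$. Moreover,

$$\theta(Y,h^0)=x\Big(h^0-\frac{M(h^0)}{M(Y)}Y\Big),$$

and the argument of $x$ lies in $4R\,H(y)$. So Lemma 3.2 applies with $L=4R/\delta$. After $k$ applications, (16) and (19) give

$$K(y)\le C_0^k\sup_{Y\in\mathcal Y_k}K(Y;B)\le C_0^k(2/\nu)^{p-2}\sup_{Y\in\mathcal Y_k}K(Y).$$

Now (13) follows from (18), (19) and Lemma 3.1(ii). □

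### 3.2 The case $1<p<2$

Here $\varphi(\theta,w)\le|w|^p$, and the weight $|\theta|^{p-2}$ is singular where $\theta$ vanishes. We remove this singularity by averaging. Put

$$\sigma(y):=\Big(\sum_iy_i^2\,|x^i-\pi(y)|^2\Big)^{1/2},\qquad k_\lambda(y):=\inf_{g\in G(T)}\rho_{\sigma(y)}(E_\lambda(y,g)).$$

We have $\|\sigma(y)\|\le M(y)$ and $k_\lambda(y)\le M(y)^p$. The function $k_\lambda$ is an infimum of continuous functions on $\mathcal C$, hence of countably many of them. It is therefore Borel, and near-minimizers can be chosen as countably valued Borel functions of $y$.

Let $\xi_1,\dots,\xi_m$ be independent random variables, where $\log\xi_i$ has density $2e^{-4|s|}$. Then $\mathbb E\xi_i\ge1$ and $\mathbb E\xi_i^2<\infty$. Define

$$K(y):=\sup_{\lambda\ge1}\lambda^{-\gamma}\,\mathbb E\,k_\lambda(y\xi).$$

We shall use the following result [RV15, Theorem 1.2]. *If independent real random variables $Z_i$ have densities bounded by $A$, and $\sum a_i^2=1$, then $\sum a_iZ_i$ has a density bounded by $\sqrt2A$.*

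Let $0<\nu\le1/4$. A random vector $c\in\mathbb R^m$, independent of $\xi$, is called *$\nu$-admissible* if

– the moduli $|c_i|$ are independent, uniform on $[1-2\nu,1-\nu]$, and independent of the vector of signs;

– $\mathbb E\,\theta(Y,Yc)^2\le4\sigma(Y)^2$ for every $Y\in\mathcal C$.

Then $Yc$ is a $\nu$-chord at $Y$. Below, the numbers $t_n$ correspond to $\kappa=\nu$.

**Lemma 3.4** *There exists $C_0=C_0(p)$ with the following property. If $c$ is $\nu$-admissible and $\gamma$ is small enough in terms of $p,\nu$, then*

$$K(y)\le C_0\sup K\big(y(1+t_nc)\big),$$

*where the supremum is over $n\ne0$ and the possible values of $c$.*

*Proof.* Denote the supremum by $K^*$. Let $\chi\in(0,1]$ be a constant depending on $p$ and $\nu$, to be chosen at the end. Take $\Lambda$ from Lemma 2.3 with $\zeta=\chi^2$. Fix $\lambda\ge1$ and $\iota>0$.

For each $n\ne0$, choose a countably valued Borel selection that attains $k_{\Lambda^{|n|}\lambda}$ to within $\iota$. Given $Y\in\mathcal C$, let $E_n$ be the discrepancy of this selection at the node $Y^{(n)}:=Y(1+t_nc)$. Thus $E_n$ depends only on $n$ and $Y^{(n)}$. Put

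$$A_n:=\rho_{\sigma(Y^{(n)})}(E_n).$$

*Step 1: a bound for fixed $Y$.* Write $\sigma=\sigma(Y)$, and index the quantities of Lemma 2.3 by $c$. Let $c'$ be an independent copy of $c$. Apply that lemma to the measure

$$P=\delta_{Yc}+\delta_{Yc'}+\chi\cdot\operatorname{law}(Yc).$$

By Lemma 2.2(iv) the norms $\|E_n\|$ are uniformly bounded, so $S<\infty$.

At each point of the measure space, $|\theta_c|\le3\sigma$ with probability at least $1/2$. Hence $\mathbb E_c\varphi(\theta_c,w)\gtrsim\varphi(\sigma,w)$ for every real $w$. It follows from (6) that

$$\rho_\sigma(d)\lesssim\chi\,(S_c+S_{c'}+\mathbb E_cS_c).\tag{20}$$

Put $f_c:=1+|\theta_c|/\sigma$, with $f_c:=1$ where $\sigma=0$. Then $\mathbb E_cf_c\le3$ and $\varphi(\sigma,w)\le f_c\,\varphi(\theta_c,w)$. With $W:=\mathbb E_c\varphi(\theta_c,e_c)$, inequality (5) gives

$$\varphi(\theta_c,o)+\varphi(\theta_{c'},o)\lesssim\varphi(\theta_c,e_c)+\varphi(\theta_{c'},e_{c'})+\chi W.$$

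Where the first term on the right is largest, Lemma 2.2(i) gives $|o|\lesssim e_c$, so $\varphi(\sigma,o)\lesssim\varphi(\sigma,e_c)$. There we also have

$$\varphi(\sigma,o)\le f_{c'}\varphi(\theta_{c'},o)\lesssim f_{c'}\varphi(\theta_c,e_c).$$

Use the first bound where $\sigma\ge|\theta_c|$ and the second elsewhere. The case where the second term is largest is symmetric. Where the third is largest, $\varphi(\sigma,o)\lesssim\chi f_cW$. Consequently

$$\varphi(\sigma,o)\lesssim f_{c'}\,\varphi(\sigma+|\theta_c|,e_c)+f_c\,\varphi(\sigma+|\theta_{c'}|,e_{c'})+\chi f_cW.\tag{21}$$

By the triangle inequality in $\mathbb R^m$ and (4),

$$\sigma(Y^{(\pm1)})\le2\sigma+M(Y^{(\pm1)})\,|\pi(Y^{(\pm1)})-\pi(Y)|=2\sigma+|\theta_c|.$$

Thus $\rho_{\sigma+|\theta_c|}(e_c)\lesssim A_1+A_{-1}$. Now $k_\lambda(Y)\lesssim\rho_\sigma(o)+\rho_\sigma(d)$. Insert (20) and (21), and average the resulting bound over the independent vectors $c,c'$. We obtain

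$$k_\lambda(Y)\lesssim\mathbb E_c(A_1+A_{-1})+\chi\,\mathbb E_cS_c.\tag{22}$$

*Step 2: averaging over $Y=y\xi$.* We claim that

$$\mathbb E\,\rho_{\theta_c}(E_n)\le C_{p,\nu}\,\mathbb EA_n\quad\text{for all }n\ne0,\tag{23}$$

with $C_{p,\nu}\ge1$ independent of $\Lambda$.

Condition on the signs of $c$ and on $Y^{(n)}=z$. The variables $c_i$ remain independent. The conditional density of $c_i$, on an interval of length $\nu$, is proportional to

$$\exp\big(-4\,|\log(z_i/y_i)-\log(1+t_nc_i)|\big).$$

Since $\nu/4\le1+t_nc_i\le2$, this density is bounded in terms of $\nu$. The same holds for the density of $Z_i:=c_i/(1+t_nc_i)$, because $dZ_i/dc_i\ge1/4$. By (4),

$$|\theta_c|\ge\frac\nu4\,\Big|\sum_iZ_i\,z_i\,(x^i-\pi(z))\Big|.$$

Since $p-2>-1$, the result quoted from [RV15] shows that the conditional expectation of $|\theta_c|^{p-2}$ is $\lesssim_\nu\sigma(z)^{p-2}$ wherever $\sigma(z)>0$.

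The function $E_n$ is fixed by the conditioning. Where $E_n<\sigma(z)$, use $\varphi(\theta_c,E_n)\le|\theta_c|^{p-2}E_n^2$. Elsewhere use $\varphi(\theta_c,E_n)\le E_n^p\lesssim\varphi(\sigma(z),E_n)$. This proves (23).

Conditioning instead on $c$, we have $Y^{(n)}=y(1+t_nc)\,\xi$. The definition of $K$ then gives

$$\mathbb EA_n\le(\Lambda^{|n|}\lambda)^\gamma K^*+\iota.$$

Take $\chi:=1/C_{p,\nu}$. From (10), (22) and (23) we get $\mathbb Ek_\lambda(y\xi)\lesssim\lambda^\gamma K^*+\iota$. Finally, let $\iota\to0$. □

**Proposition 3.5** *For $1<p<2$, the constants $r,\gamma,C_1$ can be chosen, depending only on $p$, so that (12) and (13) hold.*

*Proof.* Choose $\tau\le1/4$ and $r\in(0,1)$ such that

$$C_0\,2^{p+1}\tau^{p-1}\le\tfrac12,\qquad C_0\,2^{p+1}(3/4)^{(p-1)/r}\le\tfrac12.$$

Take $\gamma\le1$ small enough for the two applications of Lemma 3.4 below. Let $y$ be normalized.

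The choices $g=(x^1,v^1)$ and $g=(x^0,0)$ give

$$k_\lambda(Y)\lesssim\Big(\sum_{i\ge2}Y_i\Big)^p+M(Y)^p\min\{1,\lambda\varepsilon\}^p.$$

Put $Y=y\xi$. Minkowski's inequality and (11) then prove (12). For (13) we again consider two cases.

*Case 1: $y_1\ge1-\tau$.* Take $\nu=\tau$ and give $c$ the signs $(+,-,\dots,-)$. Let $\bar c:=\mathbb E|c_i|$. Since $\theta(Y,Y)=0$,

$$\theta(Y,Yc)=\sum_i(c_i+\bar c)\,Y_i\,(x^i-\pi(Y)).$$

The coefficients $c_i+\bar c$ are independent and bounded by $2$, and they are centered for $i\ge2$. So $c$ is admissible. Lemma 3.1(i) applies to every vector $y(1+t_nc)$, and Lemma 3.4 gives (13).

*Case 2: $y_1<1-\tau$.* Take $\nu$ from (14) with $R=2$. Give opposite signs to the two members of each pair $\{1,2\},\{3,4\},\dots$, choosing the orientations independently and uniformly. An unpaired last index receives an independent uniform sign.

The contributions of different pairs to $\theta(Y,Yc)$ are independent and centered. Hence $\mathbb E\,\theta(Y,Yc)^2\le2\sigma(Y)^2$, and $c$ is admissible. In each pair, one factor $1+t_nc_i$ is at most $2$ and the other is at most $2\nu$. Lemmas 3.1(ii) and 3.4 give (13). □

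### 3.3 The transportation estimate

We can now prove the main result.

**Theorem 3.6** *For every $1<p<\infty$ there exist $C,\beta\ge1$, depending only on $p$, with the following property. Let $T$ be m-accretive in the real space $L_p(\mu)$. Let finitely many pairs $(x^i,v^i)$ satisfy (1) with $D,\varepsilon>0$, and let $(\hat x,\hat v)$ be any convex combination of them. Then, for every $0<\eta\le D$, there exists $(u,v)\in G(T)$ such that*

$$\|u-\hat x\|\le\eta\qquad\text{and}\qquad\|v-\hat v\|\le C\varepsilon\,(D/\eta)^\beta.$$

*Proof.* Assume first that $D=1$, that $\varepsilon\le1$, and that one of the pairs is $(x^0,0)$. The function

$$\Delta(z):=\inf_{(u,v)\in G(T)}\big(\|z-u\|+\|v\|\big)$$

is $1$-Lipschitz, and it is at most $1$ on the convex hull of the $x^i$. We claim that

$$\Delta(\hat x)\le C_*\varepsilon^{1/\beta},\tag{24}$$

with $C_*,\beta\ge1$ depending only on $p$.

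We reduce the number of points by Maurey's empirical method [Pis81]. Draw $m$ points independently according to the weights of $\hat x$. Since $L_p$ has type $\min\{2,p\}$, some sample has a mean $\bar x$ with

$$\|\bar x-\hat x\|\lesssim m^{-1+1/\min\{2,p\}}.\tag{25}$$

Relabel this sample as $x^1,\dots,x^m$, so that (3) holds. Let $y:=(1/m,\dots,1/m)$. By (11), (12) and $l$ applications of (13),

$$K(y)\lesssim2^{-l}m^{(p-1)/r}+C_1^l\varepsilon^\gamma.\tag{26}$$

If $p\ge2$, take $\lambda=1$ and $Q=\delta_0$ in the definition of $K$. This gives $\Delta(\bar x)^p\lesssim K(y)$.

If $p<2$, Hölder's inequality gives

$$\|w\|^2\le\rho_\sigma(w)\,(\|\sigma\|+\|w\|)^{2-p}.$$

The function $s^2(1+s)^{p-2}$ is increasing, and $\Delta(\pi(Y))\le1$. By homogeneity it follows that $M(Y)^p\Delta(\pi(Y))^2\lesssim k_1(Y)$ for all $Y\in\mathcal C$. Since $\|\pi(Y)-\bar x\|\le1$,

$$M(Y)^p\Delta(\bar x)^2\lesssim k_1(Y)+\|M(Y)(\pi(Y)-\bar x)\|^p.$$

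For $Y=y\xi$, the vector inside the last norm is $\frac1m\sum_i(\xi_i-\mathbb E\xi_i)(x^i-\bar x)$. Take expectations, using type $p$ and $\mathbb EM(Y)^p\ge1$. This gives $\Delta(\bar x)^2\lesssim K(y)+m^{1-p}$.

In both cases, (25) and (26) yield

$$\Delta(\hat x)^q\lesssim m^{-\min\{1,p-1\}}+2^{-l}m^{(p-1)/r}+C_1^l\varepsilon^\gamma.$$

Take $m=2^k$ and $l=k\lceil1+(p-1)/r\rceil$. The right side is then $\lesssim2^{-k\min\{1,p-1\}}+C_2^k\varepsilon^\gamma$, where $C_2\ge2$ depends only on $p$. Choosing the largest integer $k\ge0$ with $C_2^k\le\varepsilon^{-\gamma/2}$ proves (24).

In general, let $(x^0,v^0)$ be one of the given pairs. Put $\varepsilon':=(\eta/(2C_*D))^\beta$ and apply (24) to the m-accretive operator

$$T'(x):=\frac{\varepsilon'}\varepsilon\big(T(Dx)-v^0\big).$$

We obtain $(u',v')\in G(T')$ with $\|u'-\hat x/D\|+\|v'\|\le\eta/D\le1$. Set $u:=Du'$ and $v:=v^0+(\varepsilon/\varepsilon')v'$. Then $(u,v)\in G(T)$, $\|u-\hat x\|\le\eta$ and $\|v-\hat v\|\le\varepsilon+\varepsilon/\varepsilon'$. □

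### 3.4 Applications

The theorem also transports zeros of the enlargement.

**Corollary 3.7** *Let $\varepsilon>0$, and suppose that $0\in T^\varepsilon(x^i)$ and $\|x^i-x^k\|\le D$ for all $i,k$. Let $\hat x$ be a convex combination of the $x^i$. For every $0<\eta\le D$ there exists $(u,v)\in G(T)$ with*

$$\|u-\hat x\|\le\eta,\qquad\|v\|\lesssim\varepsilon\,\eta^{1-p}(D/\eta)^\beta.$$

*Proof.* Apply Proposition 2.1, with $\eta/2$, to each $x^i$. The resulting first components have diameter at most $2D$, and the second components have norm at most $\varepsilon(2/\eta)^{p-1}$. Now apply Theorem 3.6 with $\eta/2$. □

**Corollary 3.8** *Let $U\colon X\to X$ be nonexpansive and let $0<\varepsilon\le D$. Let $V\subset X$ have diameter at most $D$, with $\|x-Ux\|\le\varepsilon$ for all $x\in V$. Then every $\hat x$ in the closed convex hull of $V$ satisfies*

$$\|\hat x-U\hat x\|\lesssim D\,(\varepsilon/D)^{1/(1+\beta)}.$$

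*Proof.* By continuity it suffices to treat finite convex combinations. The operator $T=I-U$ is m-accretive and $2$-Lipschitz. Theorem 3.6 gives

$$\|\hat x-U\hat x\|\lesssim\eta+\varepsilon(D/\eta)^\beta\qquad\text{for }0<\eta\le D.$$

Take $\eta=D(\varepsilon/D)^{1/(1+\beta)}$. □

**Corollary 3.9** *Let $U\colon X\to X$ be nonexpansive, $x\in X$ and $n\ge1$. If $\{x,Ux,\dots,U^nx\}$ has diameter $D$, then the mean $\bar x_n=\frac1n\sum_{k<n}U^kx$ satisfies*

$$\|\bar x_n-U\bar x_n\|\lesssim D\,n^{-1/(p(1+\beta))}.$$

*Proof.* We may assume $D>0$. With the norm $(\frac1n\sum_k\|z_k\|^p)^{1/p}$, the space $X^n$ is again an $L_p$ space. On it, the map

$$\mathbf U(z_0,\dots,z_{n-1}):=(Uz_{n-1},Uz_0,\dots,Uz_{n-2})$$

is nonexpansive. Consider the $n$ cyclic shifts of $(x,Ux,\dots,U^{n-1}x)$. They form a set of diameter at most $D$. The map $\mathbf U$ changes each of them in only one coordinate, where it replaces $x$ by $U^nx$. Each is therefore moved by at most $Dn^{-1/p}$.

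The average of these shifts is $(\bar x_n,\dots,\bar x_n)$, which $\mathbf U$ moves by exactly $\|\bar x_n-U\bar x_n\|$. Apply Corollary 3.8 to $\mathbf U$. □

The last two corollaries hold equally for a nonexpansive self-map of a nonexpansive retract of $X$, such as an order interval or the positive cone. Such a retract is convex, and it suffices to compose the map with the retraction.

## 4 Concluding Remarks

We have shown that estimate (2), which in Hilbert space follows from the transportation formula and the Brøndsted–Rockafellar theorem, holds with a power $\beta=\beta(p)$ for every m-accretive operator in $L_p$, $1<p<\infty$.

A power is the best possible form of the modulus in Corollary 3.8. Indeed, let $0<\varepsilon<1$ and let $s>0$ satisfy $s^p=1-(1-\varepsilon)^p$. On $\ell_p^2$, the map

$$U(x_1,x_2):=\big((1-\varepsilon)x_1,\ s(1-|x_1|)\big)$$

is nonexpansive. It moves $(\pm1,0)$ by $\varepsilon$, and their midpoint by $s\ge\varepsilon^{1/p}$. Thus the Hölder exponent cannot exceed $1/p$. The exponent given by our proof is much smaller, and we do not know the optimal one.

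Two restrictions remain. First, Theorem 3.6 measures the second components through their diameter. The Hilbertian formula of [BSS98] uses the finer quantities $\langle v^i-v^k,x^i-x^k\rangle$, and we do not obtain an analogue of that refinement.

Second, the function $o$ in Lemma 2.3 is constructed pointwise, so $\pi(y)-o$ may leave a given convex set. This is why we need a resolvent defined on the whole space. We leave open whether Corollaries 3.8 and 3.9 hold for self-maps of arbitrary closed convex subsets of $L_p$, or in all uniformly convex spaces of power type.
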